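# The Exact Computational Benefit of Selection Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse feature selection asks for a sparse model that takes only a few features from each group. It is most natural when the features of a group are near copies of one another. The existing analysis of bilevel exclusive sparsity assumes restricted isometry, which rules out near copies, and the gain it shows is logarithmic.

This paper shows that diversity has a much larger, computational benefit, and determines exactly how far it reaches. Let $\lambda_m$ be the largest number such that $\|\sum_g X_g u_g\|^2\ge\lambda_m\sum_g\|X_gu_g\|^2$ whenever $u$ uses about $m$ times the allowed numbers of features. It measures cancellation between groups and ignores correlation inside them. The contributions are: 1) If $m\lambda_m\ge1+\varepsilon$ and the group budgets are bounded, a damped hard thresholding method solves the noiseless problem in polynomial time and attains the fast statistical rate under noise; 2) If only $m\lambda_m\ge1-\varepsilon$ is promised, no polynomial-time algorithm solves even the noiseless problem, unless NP has randomized quasi-polynomial-time algorithms; 3) No fixed convex penalty guarantees recovery, even when $\lambda_m$ is arbitrarily close to 1.

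## 1. Introduction

Large feature sets are usually redundant, and the redundancy usually follows a known grouping:

- (**Image descriptors**) Coordinates of one descriptor, computed at neighboring positions or scales, are almost equal.
- (**Surveys**) Questions in one category are written to measure the same quantity.
- (**Clustered features**) When groups come from clustering, the features of a group are highly correlated by construction.

One then wants a few representatives from each group. Yang, Huang, Tran, Liu and Huang [25] expressed this by the bilevel exclusive sparsity problem

$$\min_{w\in\mathbb R^p} f(w)\quad\text{s.t.}\quad \|w\|_0\le s,\qquad \|w_g\|_0\le \mathbf t_g\quad (g\in\mathcal G), \tag{1}$$

and asked what the second constraint provably buys. They analyzed iterative hard thresholding (IHT) when the restricted condition number at three times the budgets is below $4/3$. For groups of comparable size with $\sum_g\mathbf t_g=O(s)$, they improved the squared error from $s\log(p)/n$ to $s\log(p/|\mathcal G|)/n$.

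This leaves most of their question open. Two highly correlated features already violate the assumption. Moreover, on well-conditioned designs the rate $s\log(ep/s)/n$, which is at least as good in this regime, is attainable without using the groups [5].

We show that diversity removes the need for any assumption inside the groups. Write $\Omega(s,\mathbf t)$ for the feasible set of (1). For a design $X$ with column blocks $X_g$, define the *between-group eigenvalue* $\lambda(s,\mathbf t)$ as the largest $\lambda\le1$ such that

$$\|Xu\|^2\ \ge\ \lambda\sum_{g\in\mathcal G}\|X_gu_g\|^2\qquad\text{for all }u\in\Omega(s,\mathbf t). \tag{2}$$

Mutually orthogonal groups have $\lambda=1$, however degenerate each group is. Our main result is that, for every integer $m\ge2$, efficient recovery has a sharp threshold at

$$\lambda(s',m\mathbf t)=1/m .$$

Here $s'$ is defined in (5), and equals $(1+o(1))ms$ when $s$ is large compared with the group budgets. Above the threshold a variant of IHT succeeds. Below it, under a standard worst-case hypothesis, no efficient algorithm does.

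**Notation and definition**

- $\mathcal G$ is a known partition of $\{1,\dots,p\}$ into $J$ groups, and $t=\max_g\mathbf t_g$.
- Without loss of generality, $1\le\mathbf t_g\le\min(|g|,s)$ and $s\le\sum_g\mathbf t_g$.
- $D$ is a positive semidefinite block-diagonal matrix with one block $D_g$ per group. It may be singular, and $D^+$ is its pseudoinverse. We write $\|u\|_D^2=u^\top Du$ and $\|u_g\|_D^2=u_g^\top D_gu_g$.
- $\mathrm P^D(z)$ is a minimizer of $\|u-z\|_D$ over $u\in\Omega(s,\mathbf t)$.
- $H=\min\{s\log(ep/s),\ \sum_g\mathbf t_g\log(e|g|/\mathbf t_g)\}$. Note that $H\ge s$.

## 2. Related Work

**Overall sparsity.** The sharp restricted isometry condition for $L_1$ minimization is due to Cai and Zhang [11]. Larger condition numbers can be traded for larger supports [18, 3]. These guarantees degenerate when two features become collinear. Results for ill-conditioned designs use other structure, such as a few latent factors or outlying eigenvalues [19], or a random support [13]. Our supports and coefficients are arbitrary, and every group may be degenerate.

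**Structured sparsity.** Without the overall budget, (1) is the model of sparsity in levels [4]. IHT is known to succeed there under restricted isometry in levels [2]. The exclusive LASSO is the usual convex relaxation [12]. Bühlmann et al. [10] control canonical correlations between clusters, and then select whole clusters or cluster averages.

Two general tools give parts of our positive result for least squares. Blumensath's projected iteration [7], run in the norm $\|\cdot\|_D$, applies if (2) has a matching upper bound within a factor $3/2$. For $t=1$, the analysis of forward regression by Das and Kempe [15] can be adapted to (2). It then needs (2) on supports that grow with the accuracy and obey no group budget. Neither gives the threshold.

Our analysis combines Maurey's sampling argument, used for restricted eigenvalues by Oliveira [22], with a loss-plus-variance potential like that of greedy $Q$-aggregation [14]. Sampling the groups independently of one another is what removes all upper eigenvalue conditions and gives the exact constant.

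**Hardness.** Sparse regression is NP-hard in general [21]. Lower bounds in terms of conditioning are known for very small restricted eigenvalues [26], and under lattice [16], sparse PCA [9, 19] or Small-Set Expansion [20] hypotheses. They do not locate a threshold for exact recovery. Our reduction uses isolation [23], the standard certificate for vanishing on a cube [6], and low-degree testing [2, 17]. Writing label consistency as real linear equations follows [8], and heavily weighted sum-to-one rows appear in [16]. The additional difficulty is that (2) must hold on the satisfiable instances, for all sparse vectors.

## 3. Algorithm

We change IHT in three ways. The projection uses the geometry of each group, the gradient step is long, and the result is averaged into the current iterate. Fix an integer $m\ge2$ and $\varepsilon\in(0,1]$. Starting from $w^0=0$, iterate

$$u^k=\mathrm P^D\big(w^k-\gamma D^+\nabla f(w^k)\big),\qquad w^{k+1}=(1-\eta)w^k+\eta u^k, \tag{3}$$

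where

$$\gamma=\frac{m}{1+\varepsilon/6},\qquad \eta=\frac{\varepsilon}{12mJ}. \tag{4}$$

The iterate $w^k$ is an average of feasible points and may be dense. The selected model is $\hat w^k=\mathrm P^D(w^k)$, which satisfies both constraints of (1) exactly.

**Lemma 1.** *The projection $\mathrm P^D(z)$ exists. It can be computed by solving at most $\sum_g(|g|+1)^{\mathbf t_g}$ least squares problems, each in at most $t$ unknowns, followed by $O(sp)$ arithmetic operations.*

For $t=1$, one finds the best feature of each group and keeps the $s$ groups with the largest gains. This is the two-stage projection of [25] in a different norm.

## 4. Main Results

The results are as follows, with proofs in the supplemental materials.

- (Convergence) For convex losses, (3) converges linearly above the threshold.
- (Benefits of diversity) For least squares this gives exact recovery and the fast rate, with arbitrary correlation inside groups.
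- (Limits) The threshold is optimal among efficient algorithms, and fixed convex penalties do not reach it.

### 4.1. Convergence Rate

Fix a target $\bar w\in\Omega(s,\mathbf t)$, and put

$$F(w)=f(w)-f(\bar w)-\langle\nabla f(\bar w),w-\bar w\rangle,\qquad s'=m(s+t)+2\sqrt{mst/\varepsilon}. \tag{5}$$

**Assumption 1.** (Smoothness in one group.) *The function $f$ is convex, differentiable and bounded below. For all $w$, and all $u$ supported in a single group,*
$$f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\tfrac12\|u\|_D^2 .$$

This places no condition on the data. It holds for $f(w)=\frac1{2n}\|Xw-y\|^2$ with $D_g=X_g^\top X_g/n$, and for the averaged logistic loss with $D_g=X_g^\top X_g/(4n)$.

**Assumption 2.** (Growth between groups.) *Whenever $w-\bar w\in\Omega(s',m\mathbf t)$,*
$$F(w)\ge\frac{1+\varepsilon}{2m}\|w-\bar w\|_D^2 .$$

As in [25], curvature is required only around the target. Let $\Delta\ge0$ be the least number such that $\langle\nabla f(\bar w),\bar w-u\rangle\le\Delta\|u-\bar w\|_D$ for all $u\in\Omega(s,\mathbf t)$.

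**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let*
$$E_k=\Big(1-\frac{\varepsilon^2}{72mJ}\Big)^kF(0)+\frac{72m}{\varepsilon^2}\Delta^2 .$$

- *The iterates satisfy $F(w^k)\le E_k$ and $\|\hat w^k-\bar w\|_D^2\le8mE_k$.*
- *A target feature $j\in g$ is selected by $\hat w^k$ if $\|u_g-\bar w_g\|_D^2>8mE_k$ for every $u_g$ with $\|u_g\|_0\le\mathbf t_g$ and $u_j=0$.*

For least squares, $\|\cdot\|_D$ measures the error in each group's contribution to the prediction. No Euclidean bound is possible in this generality, because a group may contain identical features.

### 4.2. Theoretical Benefits of Diversity

Consider the least squares loss with $y=Xw^*+\xi$ and $\bar w=w^*\in\Omega(s,\mathbf t)$. Assumption 2 becomes

$$\lambda(s',m\mathbf t)\ge\frac{1+\varepsilon}{m}. \tag{6}$$

**Theorem 3.** (Noiseless linear regression) *Let $\xi=0$, let $X,y,\varepsilon$ be rational, and assume (6). In time polynomial in the input length, $m$, $1/\varepsilon$ and $\sum_g(|g|+1)^{\mathbf t_g}$, one can find $w\in\Omega(s,\mathbf t)$ with $X_gw_g=X_gw_g^*$ for every $g$. If any $2\mathbf t_g$ or fewer columns of each $X_g$ are linearly independent, then $w=w^*$.*

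**Theorem 4.** (Noisy linear regression) *Let $\xi\sim\mathcal N(0,\sigma^2I)$ and assume (6). After $O\big(mJ\varepsilon^{-2}\log(2+\|Xw^*\|/\sigma)\big)$ iterations,*
$$\mathbb E\,\frac1n\|X(w^k-w^*)\|^2=O\Big(\frac{m\sigma^2H}{\varepsilon^2n}\Big),\qquad \mathbb E\,\frac1n\sum_g\|X_g(\hat w^k_g-w^*_g)\|^2=O\Big(\frac{m^2\sigma^2H}{\varepsilon^2n}\Big).$$

**Corollary 5.** *Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$. Suppose $\Sigma\succeq\lambda_0\Sigma_{\mathcal G}$, where $\Sigma_{\mathcal G}$ is the block-diagonal part of $\Sigma$ and $0<\lambda_0\le1$. There is an absolute constant $C$ such that, if $n\ge CH/\lambda_0$, then (6) holds with $\varepsilon=1$ and $m=\lceil6/\lambda_0\rceil$ with probability at least $1-2e^{-n/400}$.*

For constant $\lambda_0$, we thus keep the sample size and rate of [25] for arbitrary covariance inside the groups. For a direct comparison, take $s=\sum_g\mathbf t_g$ and $m=3$. A restricted condition number below $4/3$ implies $\lambda(\infty,3\mathbf t)>3/4$. We need only $\lambda(\infty,3\mathbf t)>1/3$, and the condition number may be infinite.

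The diversity constraint is essential here. With a single group, $\lambda=1$ for every design, and the problem with only the overall budget is NP-hard [21]. In effect, diversity replaces a search over $p^{s}$ supports by repeated searches over $p^{t}$ supports.

### 4.3. Limits of the Benefit

**Theorem 6.** (The threshold is exact) *Fix integers $t\ge1$ and $m_0\ge2$, and $\varepsilon\in(0,1)$. Consider rational instances with all $\mathbf t_g=t$ and $s=tJ$ that satisfy the following promises:*

- *the equation $Xw=y$ has exactly one solution $w^*\in\Omega(s,\mathbf t)$;*
- *$\lambda(\infty,m\mathbf t)\ge(1-\varepsilon)/m$ for every $2\le m\le m_0$;*
- *$\|Xu\|^2\le(1+\varepsilon)\sum_g\|X_gu_g\|^2$ for every $u\in\mathbb R^p$.*

*If a randomized polynomial-time algorithm finds $w^*$ with probability at least $1/2$ on all such instances, then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,N})$.*

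So the constant in (6) is optimal for every order $m$ and every group budget $t$. The third promise shows that an upper bound in (2) would not help.

The last result shows that the exclusive LASSO cannot be repaired by choosing a better convex penalty.

**Proposition 7.** *Take $J\ge3$ groups of size $J-2$, with $t=1$ and $s=J$. For every nonconstant convex $R:\mathbb R^p\to\mathbb R$ there are $w^*\in\Omega(s,\mathbf t)$ and a design $X$ such that:*

- *each $X_g$ has orthonormal columns, and $\lambda(\infty,m\mathbf t)\ge1-\sqrt{m/(J-2)}$ for all $m$;*
- *$w^*$ does not minimize $R(w)$ subject to $Xw=Xw^*$.*

The penalty may depend on the groups and on their Gram matrices, since these are the same in all the examples. For weighted $L_1$ norms, a similar dependence on the number of groups was known [4], [2, Remark 5.4].

## 5. Conclusion

With bounded group budgets, correlation inside groups is no obstacle to efficient selection. The remaining obstacle is cancellation between groups, and the amount that can be tolerated in the worst case is given exactly by $m\lambda=1$. The lower bound uses a quasi-polynomial reduction. We leave open whether it follows from $\mathrm{NP}\ne\mathrm{RP}$, and what happens at the threshold itself.

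## Supplemental Materials

### Proof of Lemma 1

The objective $\|u-z\|_D^2$ is a sum over groups. For each $g$ and each support in $g$ of size at most $\mathbf t_g$, minimize $\|D_g^{1/2}(u_g-z_g)\|^2$ through its normal equations, taking the solution of least norm. This gives the best value in group $g$ for each number of features. Dynamic programming over the groups, with the number of features used so far as the state, then enforces the overall budget. □

### Proof of Theorem 2

The key step extends Assumption 2 to dense averages of feasible points.

**Lemma 8.** *Let $u$ be a random vector taking finitely many values in $\Omega(s,\mathbf t)$, with mean $w$ and variance $V=\mathbb E\|u-w\|_D^2$. Then*
$$F(w)+\frac{V}{2m}\ \ge\ \frac{1+\varepsilon/2}{2m}\|w-\bar w\|_D^2 .$$

*Proof.* For each group $g$, draw $m-1$ independent copies of $u_g$ and let $v_g$ be their average. Do this independently for different groups. Then $\mathbb Ev=w$ and $\mathbb E\|v-w\|_D^2=V/(m-1)$.

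Replace the blocks of $w$ by those of $v$ one at a time, and apply Assumption 1, which also gives the same inequality for $F$. Each linear term has mean zero by independence. Hence
$$\mathbb EF(v)\le F(w)+\frac{V}{2(m-1)}. \tag{7}$$

Let $Y_g$ be the sum of the support sizes of all copies drawn in groups other than $g$. It is a sum of independent variables in $[0,t]$ with total mean at most $(m-1)s$, so its variance is at most $mst$. By Chebyshev's inequality, the event
$$\mathcal E_g=\{Y_g\le(m-1)s+2\sqrt{mst/\varepsilon}\}$$
has probability at least $1-\varepsilon/4$. It is independent of $v_g$.

On $\mathcal E_g$ we have $\|v-\bar w\|_0\le s+(m-1)t+Y_g\le s'$. The group budgets $m\mathbf t$ always hold for $v-\bar w$. Since $F\ge0$ everywhere, Assumption 2 gives
$$F(v)\ge\frac{1+\varepsilon}{2m}\sum_g\|v_g-\bar w_g\|_D^2\,\mathbf 1_{\mathcal E_g}.$$
Put $\rho=(1+\varepsilon/2)/m$. Taking expectations and using $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$,
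$$\mathbb EF(v)\ge\frac\rho2\Big(\|w-\bar w\|_D^2+\frac V{m-1}\Big). \tag{8}$$
The lemma follows from (7), (8) and $(1-\rho)/(m-1)\le1/m$. □

We record two consequences of Assumption 1. First, $\nabla f(w)$ lies in the range of $D$. Otherwise $f$ would be unbounded below along a null vector of some $D_g$. Thus $\Delta$ is finite, and $u^k$ minimizes
$$\langle\nabla f(w^k),u-w^k\rangle+\frac1{2\gamma}\|u-w^k\|_D^2\quad\text{over }u\in\Omega(s,\mathbf t). \tag{9}$$
Second, write $w+z$ as the average of the $J$ points $w+Jz_g$, with $z_g$ extended by zeros. Convexity gives, for every $z$,
$$F(w+z)\le F(w)+\langle\nabla F(w),z\rangle+\tfrac J2\|z\|_D^2. \tag{10}$$

Let $\mu_0$ be the point mass at $0$, and let $\mu_{k+1}$ be the mixture of $\mu_k$ and the point mass at $u^k$ with weights $1-\eta$ and $\eta$. Then $\mu_k$ has mean $w^k$. Let $V_k$ be its variance, and define
$$\Phi_k=F(w^k)+\frac{V_k}{2m},\qquad U=\|u^k-w^k\|_D,\qquad W=\|w^k-\bar w\|_D,\qquad a=\frac{\varepsilon}{24m}.$$
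By (4), $J\eta/2=a$ and $\frac1{2\gamma}=\frac1{2m}+2a$. Since $V_{k+1}=(1-\eta)V_k+\eta(1-\eta)U^2$, inequality (10) gives
$$\frac{\Phi_{k+1}-\Phi_k}{\eta}\le\langle\nabla F(w^k),u^k-w^k\rangle+\Big(\frac1{2m}+a\Big)U^2-\frac{V_k}{2m}. \tag{11}$$

Compare $u^k$ with $\bar w$ in (9). We have $\nabla f(w^k)=\nabla F(w^k)+\nabla f(\bar w)$, and $\langle\nabla F(w^k),\bar w-w^k\rangle\le-F(w^k)$ by convexity. Therefore
$$\langle\nabla F(w^k),u^k-w^k\rangle\le-F(w^k)+\Big(\frac1{2m}+2a\Big)(W^2-U^2)+\Delta(U+W).$$
Use $\Delta(U+W)\le a(U^2+W^2)+\Delta^2/(2a)$ and substitute in (11). The terms in $U^2$ cancel, leaving
$$\frac{\Phi_{k+1}-\Phi_k}{\eta}\le-\Phi_k+\frac{1+\varepsilon/4}{2m}W^2+\frac{12m}{\varepsilon}\Delta^2\le-\frac\varepsilon6\Phi_k+\frac{12m}\varepsilon\Delta^2 .$$
The last step uses Lemma 8 and $\frac{1+\varepsilon/4}{1+\varepsilon/2}\le1-\varepsilon/6$.

Since $\Phi_0=F(0)$, induction gives $\Phi_k\le E_k$. Hence $F(w^k)\le E_k$, and Lemma 8 gives $W^2\le2mE_k$. As $\bar w$ is feasible, $\|\hat w^k-w^k\|_D\le W$, so $\|\hat w^k-\bar w\|_D\le2W$. This proves the first claim. The second follows by taking $u_g=\hat w^k_g$. □

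### Proof of Theorem 3

Here $\Delta=0$. Let $S_k=\mathrm{supp}(\hat w^k)$. The squared distance from $y$ to the span of the columns in $S_k$ is at most $nJ\|\hat w^k-w^*\|_D^2\le8mnJE_k$. This squared distance is a ratio of Gram determinants, so it is either zero or at least $2^{-\mathrm{poly}(\text{input length})}$. It is therefore zero after polynomially many iterations.

Once the support in the projection is chosen, an iteration applies an affine map whose rational coefficients have polynomial size. So bit lengths stay polynomial.

Solving the linear system on $S_k$ gives a feasible $w$ with $Xw=y$. Since $w-w^*\in\Omega(2s,2\mathbf t)$, condition (6) forces $X_g(w_g-w_g^*)=0$ for all $g$. The last claim is immediate. □

### Proof of Theorem 4

By Theorem 2, it suffices to show $\mathbb E\Delta^2\le7\sigma^2H/n$. For $T\subseteq g$, let $\Pi_{g,T}$ project onto the span of the columns in $T\cup\mathrm{supp}(w^*_g)$. By Cauchy–Schwarz,
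$$n\Delta^2\le\max_S\sum_g\|\Pi_{g,S\cap g}\xi\|^2,$$
where $S$ ranges over feasible supports. Write $\|\Pi_{g,T}\xi\|^2=\|\Pi_{g,\emptyset}\xi\|^2+\sigma^2Z_{g,T}$. The first terms have total mean at most $\sigma^2s$. Each $Z_{g,T}$ is chi-squared with at most $|T|$ degrees of freedom, so $\mathbb Ee^{Z_{g,T}/4}\le2^{|T|/2}$.

For any weights $\pi_i\in(0,1]$, Jensen's inequality gives
$$\mathbb E\max_{T\subseteq g}\Big(Z_{g,T}-4\sum_{i\in T}\log\frac1{\pi_i}\Big)\le4\log\prod_{i\in g}(1+\sqrt2\pi_i)\le6\sum_{i\in g}\pi_i .$$
Summing over the groups requires no independence, and yields
$$\frac{n}{\sigma^2}\mathbb E\Delta^2\le s+6\sum_i\pi_i+4\max_S\sum_{i\in S}\log\frac1{\pi_i}.$$
The choices $\pi_i=s/p$, and $\pi_i=\mathbf t_g/|g|$ for $i\in g$, give the two terms in $7H$. □

### Proof of Corollary 5

For $\varepsilon=1$ we have $s'\le4ms$. A support in $\Omega(s',m\mathbf t)$ is a union of $4m$ sets of size at most $s$. It is also a union of $m$ sets obeying the budgets $\mathbf t$. So there are at most $e^{4mH}$ such supports, each of size at most $4mH$.

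The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [24, Corollary 5.35]. Take $x=\sqrt n/10$, whiten on each support, and use a union bound. For $C$ large, with the stated probability,
$$\tfrac12u^\top\Sigma u\le\tfrac1n\|Xu\|^2\le\tfrac32u^\top\Sigma u\qquad\text{for all }u\in\Omega(s',m\mathbf t).$$
Apply the lower bound to $u$ and the upper bound to each $u_g$. This gives $\lambda(s',m\mathbf t)\ge\lambda_0/3\ge2/m$. □

### Proof of Theorem 6

We use two known results.

- **Isolation** [23]. There is a randomized polynomial-time map from formulas to 3CNF formulas that preserves unsatisfiability. With inverse polynomial probability, it maps a satisfiable formula to one with exactly one satisfying assignment.
- **Line-point test** [17, Theorem 1.5]. There is a constant $\tau>0$ such that the following holds whenever $(d/q)^\tau<\theta<1$. Let $\phi:\mathbb F_q^r\to\mathbb F_q$, and assign to each line a univariate polynomial of degree at most $d$. Suppose that, on a random line and a random point of it, the polynomial agrees with $\phi$ with probability $\pi>\theta$. Then some polynomial of total degree at most $d$ agrees with $\phi$ on at least a $\pi-\theta$ fraction of $\mathbb F_q^r$.

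Steps 1–3 treat $t=1$.

**Step 1: a certificate with exactly one valid value.** Take a 3CNF formula of size $N$. Index its variables by $\{0,1\}^h$ with $h=O(\log N)$, adding clauses that force unused variables to be 0. Put $r=3h$ and $d=2r$, and let $\mathbb F=\mathbb F_q$ for a prime $q>4d$ chosen below. Split $x\in\mathbb F^r$ into three blocks $x^{(1)},x^{(2)},x^{(3)}$.

For $b\in\{0,1\}^3$, let $C_b(x)$ be the multilinear extension of the indicator that the formula contains the clause "variable $x^{(j)}$ equals $b_j$ for some $j$". Let $\mathrm{eq}$ be the multilinear extension of equality on $\{0,1\}^h$. Denote by $\Psi_1,\dots,\Psi_{11}$ the expressions
$$A_1^2-A_1,\qquad \mathrm{eq}(x^{(1)},x^{(j)})(A_1-A_j)\ \ (j=2,3),\qquad C_b(x)\prod_{j=1}^3(A_j-b_j)\ \ (b\in\{0,1\}^3).$$

A *table* is a tuple of $K=(3+11r)(1+r+r^2)$ polynomials in $x$ of total degree at most $d$. Its base entries are named $A_1,A_2,A_3$ and $Q_{c,i}$, for $c\le11$ and $i\le r$. For each base entry $B$ it has further entries $B^i$ and $B^{ij}$, for $i,j\le r$. A table is *correct* if these polynomial identities hold:

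(a) $B^i=\partial_iB$ and $B^{ij}=\partial_jB^i$ for each base entry $B$;

(b) $A_j^i=0$ when $x_i$ is outside block $j$, $A_j^{ii}=0$ for all $i$, and $Q_{c,i}^{jj}=0$ for $j<i$;

(c) $\Psi_c=\sum_i(x_i^2-x_i)Q_{c,i}$ for each $c$.

Identity (c) is the usual certificate that $\Psi_c$ vanishes on the cube [1, 6].

Fix a parametrization $z\mapsto a+zv$ of each line $g\subseteq\mathbb F^r$. A *label* of $g$ is a $K$-tuple of polynomials in $z$ of degree at most $d$, named like the entries of a table. It must satisfy (b) and (c) with $x=a+zv$, and also
$$\frac{dB}{dz}=\sum_iv_iB^i,\qquad\frac{dB^i}{dz}=\sum_jv_jB^{ij}. \tag{12}$$
For $x\in g$, write $\ell(x)\in\mathbb F^K$ for the value of the label $\ell$ at $x$. Distinct labels agree on at most $d$ points of $g$.

In the analysis that follows, assume that the formula has exactly one satisfying assignment.

**Lemma 9.** *Exactly one table $P^*$ is correct, and its restriction to every line is a label. The restriction of any other table to a random line is a label with probability at most $4d/q$.*

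*Proof.* Let $A_j$ be the multilinear extension of the satisfying assignment in the variables $x^{(j)}$. Each $\Psi_c$ then has degree at most $2r$ and vanishes on $\{0,1\}^r$. Divide it successively by $x_1^2-x_1,\dots,x_r^2-x_r$. The final remainder is multilinear and vanishes on the cube, so it is zero. The quotient $Q_{c,i}$ has degree at most one in $x_j$ for $j<i$. Adding the derivatives gives a correct table $P^*$, whose restrictions are labels by the chain rule.

Conversely, take a correct table. Since the characteristic exceeds $d$, (a) and (b) make $A_j$ a multilinear polynomial in $x^{(j)}$ alone. By (c), all three extend the same satisfying assignment, so they are determined.

Suppose the entries $Q_{c,i}$ differ from those of $P^*$ by $Q'_i$, so that $\sum_i(x_i^2-x_i)Q_i'=0$. If $i$ is least with $Q'_i\ne0$, its term has degree at least two in $x_i$, while all later terms have degree at most one in $x_i$. This is impossible, so the table is $P^*$.

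Any other table violates an identity. If it violates (b) or (c) and restricts to a label of $g$, then a fixed nonzero polynomial of degree at most $4d$ vanishes on $g$. By the Schwartz–Zippel lemma, this has probability at most $4d/q$.

If it violates (a), say $B^i\ne\partial_iB$, then (12) forces the nonzero polynomial $\sum_iv_i(\partial_iB-B^i)(x)$ to vanish at every point and direction $(x,v)$ of $g$. For uniform $(x,v)$ this has probability at most $(d+1)/q$, and conditioning on $v\neq0$ removes only zeros. The case $B^{ij}\ne\partial_jB^i$ is the same. □

**Step 2: wrong values rarely agree.** Set
$$\delta=\Big(\frac{\varepsilon}{24m_0^2}\Big)^2,\qquad\theta=\frac{\delta}{6K}.$$
Let $q$ be the least prime with $q\ge10d(2/\theta)^K/\delta$ and $(d/q)^\tau<\theta$. Then $\log q=\mathrm{polylog}\,N$. Below, $(g,x)$ is a uniformly random pair of a line and a point on it.

**Lemma 10.** *Choose any label $\ell_g$ for each line, and any $\phi:\mathbb F^r\to\mathbb F^K$ with $\phi(x)\ne P^*(x)$ for every $x$. Then $\Pr[\ell_g(x)=\phi(x)]\le\delta$.*

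*Proof.* For each coordinate $j\le K$, let $\mathcal L_j$ be the set of polynomials of degree at most $d$ that agree with $\phi_j$ on at least a $\theta$ fraction of points. If it has $L$ distinct members, inclusion–exclusion gives $1\ge L\theta-L^2d/(2q)$. This fails for $L=\lceil2/\theta\rceil$, so $|\mathcal L_j|\le2/\theta$.

Call $x$ *$j$-explained* if some member of $\mathcal L_j$ takes the value $\phi_j(x)$ at $x$. Replace $\phi_j(x)$ by $x_1^{d+1}$ at all $j$-explained points. Every polynomial of degree at most $d$ agrees with the new function on at most a fraction $\theta+(d+1)/q\le2\theta$ of points. By the line-point test,
$$\Pr[\ell_g(x)_j=\phi_j(x)\text{ and $x$ is not $j$-explained}]\le3\theta .$$
Summed over $j$, these events have probability at most $\delta/2$.

Outside these events, $\ell_g(x)=\phi(x)$ implies $\ell_g(x)=P(x)$ for some table $P\in\prod_j\mathcal L_j$. This table differs from $P^*$, because $\phi(x)\ne P^*(x)$. For a fixed $P\neq P^*$, Lemma 9 shows that $P|_g=\ell_g$ with probability at most $4d/q$. Otherwise the two agree at $x$ with probability at most $d/q$. The union bound over $P$ gives $(2/\theta)^K\cdot5d/q\le\delta/2$. □

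**Step 3: the design.** There is one group for each line, and its features are the labels of that line. For $u\in\mathbb R^p$ and $x\in g$, define vectors $u_{g,x}$ and $\bar u_x$, indexed by $\omega\in\mathbb F^K$, and a scalar $c_g$:
$$u_{g,x}(\omega)=\sum_{\ell:\ \ell(x)=\omega}u_g(\ell),\qquad\bar u_x=\mathbb E_{g\ni x}\,u_{g,x},\qquad c_g=\sum_\ell u_g(\ell).$$
Let $M=\lceil1/\varepsilon\rceil$. For each incident pair $(g,x)$, the vector $Xu$ has the block
$$\big(u_{g,x}-\bar u_x,\ Mc_g\big),$$
and $y$ has the block $(0,M)$. Let $w^*$ have coefficient 1 on each label $P^*|_g$ and 0 elsewhere. Then $Xw^*=y$. The instance is built from the formula alone, in time $2^{\mathrm{polylog}\,N}$.

Let $\nu\ge q$ be the number of lines through a point, and put $T(u)=\mathbb E_{g,x}(\|u_{g,x}\|^2+M^2c_g^2)$. Expanding the squares gives
$$\frac{\|Xu\|^2}{Jq}=T(u)-\mathbb E_x\|\bar u_x\|^2,\qquad\Big(1-\frac1\nu\Big)T(u)\le\frac{\sum_g\|X_gu_g\|^2}{Jq}\le T(u). \tag{13}$$
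The second statement follows by applying the first to each group separately. Since $\nu\ge2/\varepsilon$, (13) proves the third promise.

Let $\bar u_x^\circ$ be $\bar u_x$ with the coordinate $\omega=P^*(x)$ deleted.

**Lemma 11.** *If $u$ has at most one nonzero entry per group, then $\mathbb E_x\|\bar u_x^\circ\|^2\le6\sqrt\delta\ \mathbb E_g\|u_g\|^2$.*

*Proof.* Let $u$ have coefficient $z_g$ on label $\ell_g$, scaled so that $\mathbb E_gz_g^2=1$. Split $u$ according to whether $|z_g|\le\delta^{-1/4}$.

For the part with small coefficients, let $\pi_x(\omega)=\Pr_{g\ni x}[\ell_g(x)=\omega]$. Let $\phi(x)$ maximize $\pi_x(\omega)$ over $\omega\ne P^*(x)$. By Lemma 10, this part contributes at most
$$\delta^{-1/2}\,\mathbb E_x\sum_{\omega\ne P^*(x)}\pi_x(\omega)^2\le\delta^{-1/2}\,\mathbb E_x\pi_x(\phi(x))\le\sqrt\delta .$$

For the other part, let $z'_g=|z_g|\mathbf 1\{|z_g|>\delta^{-1/4}\}$, so that $\mathbb E_gz'_g\le\delta^{1/4}$. Two distinct random points of a random line form a uniform pair of distinct points. Hence every mean-zero function $\psi$ on points satisfies $\mathbb E_g(\mathbb E_{x\in g}\psi)^2\le\mathbb E\psi^2/q$. The adjoint averaging operator obeys the same bound on mean-zero functions of lines. So this part contributes at most
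$$\mathbb E_x(\mathbb E_{g\ni x}z_g')^2\le(\mathbb E_gz'_g)^2+1/q\le2\sqrt\delta .$$
Combine the two parts using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. □

Now let $u$ have at most $m$ nonzero entries per group, where $2\le m\le m_0$. Distinct labels agree on at most $d$ points, so
$$\mathbb E_{x\in g}\|u_{g,x}\|^2\ge(1-md/q)\|u_g\|^2\ge\tfrac12\|u_g\|^2. \tag{14}$$
Split $u$ into $m$ disjointly supported vectors with at most one entry per group. Lemma 11 and (14) give
$$\mathbb E_x\|\bar u_x^\circ\|^2\le6m\sqrt\delta\ \mathbb E_g\|u_g\|^2\le12m\sqrt\delta\,T(u)\le\frac{\varepsilon}{2m}T(u). \tag{15}$$

It remains to bound the deleted coordinate, and this is where the constant $1/m$ appears. If $z\in\mathbb R^m$ has coordinate sum $c$, then $z_1=\langle z,e_1-\mathbf 1/m\rangle+c/m$. By Cauchy–Schwarz,
$$z_1^2\le\Big(1-\frac1m+\frac1{m^2M^2}\Big)\big(\|z\|^2+M^2c^2\big).$$
Each $u_{g,x}$ has at most $m$ nonzero entries and has sum $c_g$, so this bounds each of its coordinates. By Jensen's inequality,
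$$\mathbb E_x\,\bar u_x(P^*(x))^2\le\Big(1-\frac1m+\frac\varepsilon{2m}\Big)T(u). \tag{16}$$

Substituting (15) and (16) in (13) gives
$$\|Xu\|^2\ge\frac{1-\varepsilon}m\,Jq\,T(u)\ge\frac{1-\varepsilon}{m}\sum_g\|X_gu_g\|^2,$$
which is the second promise. With $m=2$ and (14), it also shows that $w^*$ is the only feasible solution.

**Step 4: larger budgets.** For $t>1$, build $X$ with $\varepsilon/2$ in place of $\varepsilon$. Replace each feature $i$ by $t$ features $(i,1),\dots,(i,t)$ in the same group. For a vector $\tilde u$ on the new features, put $u_i=\frac1t\sum_j\tilde u_{i,j}$ and
$$\tilde X\tilde u=\big(Xu,\ M'(\tilde u_{i,j}-u_i)_{i,j}\big),\qquad\tilde y=(y,0),$$
where $M'=\lceil\|X\|_F/\varepsilon'\rceil$ for a small constant $\varepsilon'>0$. A solution must give equal coefficients to all copies of a feature. So the only feasible solution is $w^*$ with each entry repeated $t$ times.

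Each new row involves one group only. The new rows therefore add the same quantity $Z=M'^2\sum_{i,j}(\tilde u_{i,j}-u_i)^2$ to $\|Xu\|^2$ and to $\|u\|_*^2:=\sum_g\|X_gu_g\|^2$. This preserves the third promise.

Let $\tilde u$ have at most $mt$ nonzero entries per group. Write $u=u'+u''$, where $u'$ keeps the features all of whose copies are nonzero. Then $u'$ has at most $m$ entries per group. Each feature of $u''$ has a zero copy, so $Z\ge M'^2\|u''\|^2$. Hence both $\|Xu''\|$ and $\|u''\|_*$ are at most $\varepsilon'\sqrt Z$. With $\lambda=(1-\varepsilon/2)/m$, the triangle inequality gives
$$\sqrt{\|Xu\|^2+Z}\ \ge\ \sqrt\lambda\sqrt{\|u'\|_*^2+Z}-\varepsilon'\sqrt Z\ \ge\ (\sqrt\lambda-2\varepsilon')\sqrt{\|u\|_*^2+Z}.$$
For $\varepsilon'$ small enough in terms of $\varepsilon$ and $m_0$, this is the second promise.

**Step 5: the reduction.** Given a formula, apply isolation and build the instance, rejecting if some line has no label. Run the assumed algorithm with its polynomial time limit. Read an assignment from the entries $A_1$ of the returned labels at Boolean points, and accept only if it satisfies the isolated formula.

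Unsatisfiable formulas are never accepted. When isolation succeeds, the algorithm returns $w^*$ with probability at least $1/2$, and we accept. Polynomially many repetitions decide SAT with one-sided error in time $2^{\mathrm{polylog}\,N}$. □

### Proof of Proposition 7

For $a\in(0,\infty)^J$, let $\varphi(a)=\max\{R(w):\|w_g\|_1\le a_g\text{ for all }g\}$. The maximum is attained at a vertex, which has one entry $\pm a_g$ in each group. So $\varphi$ is a finite maximum of convex functions, and it is nondecreasing in each coordinate.

A nonconstant convex function on $\mathbb R^p$ is unbounded above, so $\varphi$ is not constant. It therefore has a point of differentiability $a$ with gradient $c\ge0$, $c\ne0$. Let $w^*$ be a vertex attaining $\varphi(a)$, and number the groups so that $c_1$ is smallest.

Put $b=\sqrt{(J-1)(J-2)}<J-1$. Define $h$ by $h_1=\frac b{J-2}\mathbf 1$ and $h_g=-\mathrm{sign}(w_g^*)$ for $g\ge2$. Since $bc_1<\sum_{g\ge2}c_g$, every sufficiently small $\zeta>0$ satisfies
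$$R(w^*+\zeta h)\le\varphi\big(a+\zeta(b,-1,\dots,-1)\big)<\varphi(a)=R(w^*).$$

The parts of $h$ inside and outside group 1 both have Euclidean norm $\sqrt{J-1}$. Let $e$ and $e'$ be these parts scaled to unit length. The matrix $I-ee'^\top-e'e^\top$ is positive semidefinite, so it equals $X^\top X$ for some $X$. Its diagonal blocks are identities, and $Xh=0$. Thus $w^*$ is not a minimizer.

Finally, if $u$ has at most $m$ nonzero entries in group 1, then $|\langle u,e\rangle|\le\sqrt{m/(J-2)}\,\|u_1\|$. Hence
$$\|Xu\|^2=\|u\|^2-2\langle u,e\rangle\langle u,e'\rangle\ge\Big(1-\sqrt{m/(J-2)}\Big)\|u\|^2 .\qquad\square$$
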